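# The Shape of Weak Subdifferentials for Cone-Convex Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which sets occur as weak subdifferentials, in the sense of Chen and Jahn, of cone-convex set-valued mappings. The ordering cone is closed, convex and pointed, with nonempty interior. If the image space has dimension at most two, such a weak subdifferential is empty or contractible. If the image space has finite dimension at least three, then every closed subset of a Euclidean space is homeomorphic to the weak subdifferential of a cone-convex Lipschitz mapping with compact values, defined on a suitable Euclidean space. For mappings of one real variable into a finite-dimensional space, we determine the subspaces all of whose compact subsets are weak subdifferentials. Finally, we consider the efficient frontier of a rational linear program with an arbitrary number of right-hand side parameters. Deciding whether it has a weak subgradient takes polynomial time for two objectives, and is complete for the existential theory of the reals for three objectives.

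**Keywords** Weak subdifferential · Cone-convex set-valued mapping · Contractibility · Universality · Existential theory of the reals

## 1 Introduction

The subdifferential of a real convex function is a closed convex set. Much less is known about the shape of its weak counterpart in vector optimization. Weak subgradients go back to Chen and Craven [1] for vector-valued mappings and to Yang [2] for set-valued ones. In [3], Chen and Jahn required a single operator to be a weak subgradient at all points of the value $F(x_0)$ simultaneously. Existence theorems for these notions were obtained in [3–7]. As for the structure of the resulting set $\partial^wF(x_0)$, Li and Guo [5] showed that it is closed in normed spaces. Long, Peng and Li [7] extended this to locally convex spaces. They also showed that each weak subgradient of a $C$-convex mapping is certified by one positive functional, provided that $F(x_0)-C$ is convex.

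These two results of [7] suggest a question which, to our knowledge, has not been considered. Does the weak subdifferential of a $C$-convex mapping have any topological property besides closedness, and how much depends on the convexity of $F(x_0)-C$? We give the following answers.

- If $F(x_0)-C$ is convex, or if the image space $Y$ has dimension at most two, then $\partial^wF(x_0)$ is empty or contractible (Corollary 3.1).
- If $\dim Y<\infty$, then all compact subsets of a nonzero subspace $Y_0\subset Y=L(\mathbb R,Y)$ are weak subdifferentials of $C$-convex mappings if and only if $Y_0\cap C=\{0\}$ and $\operatorname{codim}Y_0\ge2$ (Theorem 4.1).
- If $3\le\dim Y<\infty$, then every closed subset of $\mathbb R^d$ is homeomorphic to the weak subdifferential of a $C$-convex Lipschitz mapping on $\mathbb R^{4d+7}$ with compact values (Theorem 4.2). Thus the closedness theorem has a topological converse.
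- For efficient frontiers of rational linear programs with right-hand side parameters, deciding the existence of a weak subgradient is polynomial for two objectives and $\exists\mathbb R$-complete for three (Theorem 5.1).

The closest result of this type that we know is due to Henrion [8]. He realized compact sets, up to homeomorphism, as approximate subdifferentials of real Lipschitz functions. There the cause is the nonconvexity of the function, whereas our mappings have convex epigraphs. Our method turns weak subgradients into flats that meet prescribed convex sets; for the topology of spaces of line transversals, see Jiang and Tancer [9]. The idea of encoding arithmetic by incidences comes from universality theorems such as that of Mnëv [10]. Our hardness proof starts from a problem of Abrahamsen, Adamaszek and Miltzow [11].

## 2 Preliminaries

Let $X$ and $Y$ be real separated locally convex spaces. The space $L(X,Y)$ of continuous linear operators carries the topology of pointwise convergence, and $T^*$ is the adjoint of $T$. The ordering cone $C\subset Y$ is always proper, closed, convex and pointed, with $\operatorname{int}C\ne\emptyset$. Its dual cone is $C^*$. Fix $e\in\operatorname{int}C$ and put
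$$H:=\{b\in Y^*:\langle b,e\rangle=1\},\qquad B:=H\cap C^*,\qquad W:=Y\setminus(-\operatorname{int}C).$$
Then $W+C\subset W$ and, by separation,
$$y\in W\quad\Leftrightarrow\quad\langle b,y\rangle\ge0\ \text{ for some } b\in B.\tag{1}$$
If $\dim Y<\infty$, then $B$ is a compact convex set with nonempty interior $\operatorname{ri}B$ in $H$, and $\operatorname{ri}B$ consists of the elements of $H$ that are positive on $C\setminus\{0\}$.

For $u\in X^*$, we write $u\otimes e$ for the operator $x\mapsto\langle u,x\rangle e$. The set of efficient points of $A\subset Y$ is
$$\operatorname{Min}A:=\{a\in A:A\cap(a-C)=\{a\}\}.$$

Let $K\subset X$ be convex and $x_0\in K$. All mappings $F:K\rightrightarrows Y$ have nonempty values. The graph of $F$ is denoted by $\operatorname{Gr}F$, and $\operatorname{epi}F:=\operatorname{Gr}F+(\{0\}\times C)$.

**Definition 2.1** $F$ is *$C$-convex* iff $\operatorname{epi}F$ is convex. In finite dimensions, $F$ is *Lipschitz* iff it is Lipschitz for the Hausdorff distance, and *piecewise linear* iff $\operatorname{Gr}F$ is a finite union of convex polyhedra.

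**Definition 2.2** [3] The *weak subdifferential* $\partial^wF(x_0)$ is the set of all $T\in L(X,Y)$ such that
$$F(x)-F(x_0)-T(x-x_0)\subset W,\quad\forall x\in K.$$
Its elements are the *weak subgradients* of $F$ at $x_0$.

Since $W+C\subset W$, this set depends only on $\operatorname{epi}F$ and $F(x_0)$.

**Definition 2.3** A functional $b\in B$ is a *multiplier* of $T\in L(X,Y)$ at $a\in F(x_0)$ iff
$$\langle b,y-a-T(x-x_0)\rangle\ge0,\quad\forall(x,y)\in\operatorname{epi}F.\tag{2}$$

**Lemma 2.1** *Let $F$ be $C$-convex. Then $T\in\partial^wF(x_0)$ if and only if $T$ has a multiplier at every $a\in F(x_0)$.*

*Proof* Sufficiency follows from (1). For necessity, separate the convex set $\{y-a-T(x-x_0):(x,y)\in\operatorname{epi}F\}$ from $-\operatorname{int}C$, and normalize the functional. □

We also use three known results.

**Lemma 2.2** [7, Theorem 4.1] *Let $F$ be $C$-convex and let $F(x_0)-C$ be convex. Then every $T\in\partial^wF(x_0)$ has a multiplier common to all $a\in F(x_0)$.*

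**Lemma 2.3** [12, Theorem D.4.4.2] *Let $N\subset\mathbb R^l$ be nonempty and compact, let $\gamma:N\to\mathbb R$ be continuous, and let $\psi(\xi):=\max_{\nu\in N}(\nu\cdot\xi-\gamma(\nu))$. Then the subdifferential $\partial\psi(\xi)$ is the convex hull of the set of maximizers.*

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of systems of polynomial equations and inequalities with integer coefficients. It contains NP.

**Lemma 2.4** [11, Theorem 7] *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_\alpha=1$, $\xi_\alpha+\xi_\beta=\xi_\gamma$ and $\xi_\alpha\xi_\beta=1$ has a solution with all variables in $[\frac12,2]$.*

## 3 Restrictions on Weak Subdifferentials

This section contains two theorems that limit the shape of $\partial^wF(x_0)$. The first one needs no convexity of $F$.

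**Theorem 3.1** *Let $F:K\rightrightarrows Y$. Suppose that $b_0\in B$ and $u_0\in X^*$ satisfy*
$$\langle b_0,y-a\rangle\ge\langle u_0,x-x_0\rangle,\quad\forall(x,y)\in\operatorname{Gr}F,\ \forall a\in F(x_0).\tag{3}$$
*Then the affine subspace $\mathcal A:=\{T:T^*b_0=u_0\}$ is a strong deformation retract of $\partial^wF(x_0)$. In particular, $\partial^wF(x_0)$ is contractible.*

*Proof* We have $u_0\otimes e\in\mathcal A$, and $\mathcal A\subset\partial^wF(x_0)$ by (1) and (3). For $T\in\partial^wF(x_0)$ and $\lambda\in[0,1]$, put
$$T_\lambda:=T+\lambda(u_0-T^*b_0)\otimes e.$$
This operator depends continuously on $(T,\lambda)$. Moreover, $T_0=T$ and $T_1\in\mathcal A$, and $T_\lambda=T$ whenever $T\in\mathcal A$.

It remains to show that $T_\lambda\in\partial^wF(x_0)$. Let $(x,y)\in\operatorname{Gr}F$, $a\in F(x_0)$ and $h:=x-x_0$. By (1), some $b\in B$ satisfies $\langle b,y-a-Th\rangle\ge0$. For $b_\lambda:=(1-\lambda)b+\lambda b_0\in B$ we obtain
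$$\langle b_\lambda,y-a-T_\lambda h\rangle=(1-\lambda)\langle b,y-a-Th\rangle+\lambda\big(\langle b_0,y-a\rangle-\langle u_0,h\rangle\big)\ge0.$$
Hence $y-a-T_\lambda h\in W$ by (1). □

**Remark 3.1** After normalization, the two functionals constructed in the proof of [7, Theorem 3.1] satisfy (3). The hypotheses of that existence theorem therefore give a contractible weak subdifferential, and not only a nonempty one.

**Theorem 3.2** *Let $2\le m:=\dim Y<\infty$, let $F:K\rightrightarrows Y$ be $C$-convex, and suppose that $F(x_0)$ has at least two points. Let $\mathcal L\subset L(X,Y)$ be an affine subspace of dimension at least $m-1$. Then every $T\in\mathcal L\setminus\partial^wF(x_0)$ is the origin of a ray in $\mathcal L$ that does not meet $\partial^wF(x_0)$.*

*Proof* We may assume that $\partial^wF(x_0)\neq\emptyset$. Fix a norm on $Y$. We proceed in two steps.

(I) For each $a\in F(x_0)$ there is $v\ne0$ such that every $T'\in\partial^wF(x_0)$ has a multiplier $b$ at $a$ with $\langle b,v\rangle=0$.

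By (2) with $x=x_0$, a multiplier at a point of $F(x_0)$ attains its minimum over $F(x_0)$ at that point. Take $a'\in F(x_0)\setminus\{a\}$. Since $F(x_0)+C$ is convex, there are $a_k\in F(x_0)$ with
$$a_k-a\in\tfrac1k(a'-a)-C,\qquad k=1,2,\dots.$$

Suppose first that $a_k=a$ for some $k$. Then $v:=a'-a\in C$. A multiplier $b$ of $T'$ at $a'$ satisfies $\langle b,v\rangle\le0$, and so $\langle b,v\rangle=0$. Hence $b$ is also a multiplier at $a$.

Otherwise, pass to a subsequence such that $v_k:=(a_k-a)/\|a_k-a\|$ converges to some $v$, and such that either $\inf_k\|a_k-a\|>0$ or $a_k\to a$. These choices do not depend on $T'$. Every multiplier $b$ at $a$ satisfies $\langle b,v\rangle\ge0$, so it suffices to find one with $\langle b,v\rangle\le0$.

If $\inf_k\|a_k-a\|>0$, then $v\in-C$, and any multiplier at $a$ will do. If $a_k\to a$, let $b_k$ be a multiplier of $T'$ at $a_k$. Then $\langle b_k,v_k\rangle\le0$. Any cluster point $b\in B$ of $(b_k)$ is a multiplier of $T'$ at $a$ with $\langle b,v\rangle\le0$.

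(II) We construct the ray.

Since $T\notin\partial^wF(x_0)$, there are $(x,y)\in\operatorname{Gr}F$ and $a\in F(x_0)$ such that, with $h:=x-x_0$,
$$\langle b,y-a-Th\rangle<0,\quad\forall b\in B.$$
Take $v$ from step (I). Some element of $B$ vanishes at $v$, so $v$ and $e$ are linearly independent. Thus $Y/\operatorname{span}\{v,e\}$ has dimension $m-2<\dim\mathcal L$. It follows that some nonzero $U\in\mathcal L-T$ satisfies $Uh=\alpha v+\beta e$ with $\alpha,\beta\in\mathbb R$. Replacing $U$ by $-U$ if necessary, we have $\beta\ge0$.

Suppose that $T+\lambda U\in\partial^wF(x_0)$ for some $\lambda\ge0$. Step (I) gives a multiplier $b$ of this operator at $a$ with $\langle b,v\rangle=0$. Then
$$0\le\langle b,y-a-Th\rangle-\lambda\beta<0,$$
which is impossible. □

**Corollary 3.1** *Let $F:K\rightrightarrows Y$ be $C$-convex.*

(i) *If $F(x_0)-C$ is convex, in particular if $F(x_0)$ is a singleton, then $\partial^wF(x_0)$ is empty or contractible.*

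(ii) *If $\dim Y\le2$, then $\partial^wF(x_0)$ is empty or contractible. If, in addition, $F(x_0)$ has at least two points, then $\partial^wF(x_0)$ is convex.*

*Proof* For (i), let $T\in\partial^wF(x_0)$ and take its common multiplier $b_0$ from Lemma 2.2. Then Theorem 3.1 applies with $u_0:=T^*b_0$.

For (ii), we may assume by (i) that $F(x_0)$ has at least two points. If $\dim Y=1$, then $F(x_0)-F(x_0)\not\subset W$, and the weak subdifferential is empty. If $\dim Y=2$, apply Theorem 3.2 to the line through two weak subgradients. Each ray in this line that starts between them contains one of them, so the whole segment lies in $\partial^wF(x_0)$. □

The following example shows that part (ii) fails in dimension three, even for $X=\mathbb R$.

**Example 3.1** Let $K=X=\mathbb R$, $Y=\mathbb R^3$, $C=\mathbb R^3_+$, $e=(1,1,1)$, $v=(2,-2,0)$, and
$$F(x):=\big\{\max\{|\theta|-\tfrac12,\,x\}\,e+\theta v:\ |\theta|\le1\big\}.$$
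This mapping is $C$-convex, and $F(0)$ is a broken line with three edges. Apply Lemma 2.1 on each edge. We find that $T\in\mathbb R^3$ lies in $\partial^wF(0)$ if and only if there are $b^+,b^-,b^0\in B$ with
$$\langle b^\pm,v\rangle=\pm1,\quad\langle b^\pm,T\rangle=0,\quad\langle b^0,v\rangle=0,\quad\langle b^0,T\rangle=1.$$
No $T$ in the plane $\operatorname{span}\{e,v\}$ has this property. On the other hand, it holds in the following two cases:

- $T=(0,0,2)$, with $b^+=(\frac34,\frac14,0)$, $b^-=(\frac14,\frac34,0)$, $b^0=(\frac14,\frac14,\frac12)$;
- $T=(1,1,-1)$, with $b^+=(\frac12,0,\frac12)$, $b^-=(0,\frac12,\frac12)$, $b^0=(\frac12,\frac12,0)$.

These two points lie on opposite sides of the plane. Hence $\partial^wF(0)$ is disconnected.

## 4 Existence of Mappings with Prescribed Weak Subdifferentials

We first develop a general construction, in which $X=\mathbb R^n$ and $3\le m:=\dim Y<\infty$.

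Choose $b_0\in\operatorname{ri}B$ and a basis $v_0,\dots,v_{m-2}$ of $\ker b_0$. We write $(\eta,\theta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$ for the vector $\eta e+\theta v_0+\sum_{i\ge1}\zeta_iv_i$. The elements of $H$ are then the functionals $b[t,\sigma]$, with $(t,\sigma)\in\mathbb R\times\mathbb R^{m-2}$, given by
$$\langle b[t,\sigma],(\eta,\theta,\zeta)\rangle=\eta-t\theta-\sigma\cdot\zeta.$$
Note that $b[0,0]=b_0$. By multiplying all $v_i$ by a large number, we can therefore arrange that $b[t,\sigma]\in\operatorname{ri}B$ for all $(t,\sigma)$ in any prescribed bounded set. We call this *scaling the coordinates*.

Once the coordinates are fixed, choose $R$ such that $|\sigma|_\infty<R-1$ whenever $b[t,\sigma]\in B$. Put $\Sigma:=[-R,R]^{m-2}$ and $C_0:=\operatorname{int}C\cup\{0\}$. By (1),
$$\eta\ge(R-1)|\zeta|_1\quad\Rightarrow\quad(\eta,0,\zeta)\in C_0.\tag{4}$$

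**Definition 4.1** Let $N\subset\mathbb R\times\Sigma\times\mathbb R^n$ be compact. Put $N_t:=\{(\sigma,u):(t,\sigma,u)\in N\}$ and $\Theta:=\{t:N_t\neq\emptyset\}$. We call $N$ *admissible* iff every $N_t$ is convex and $\Theta$ is the disjoint union of a nonempty finite set $\Theta_0$ and a nonempty compact set $\Theta_1$ such that

(i) for $t\in\Theta_0$, the projection of $N_t$ to $\Sigma$ is a single point $\sigma_t$, and $b[t,\sigma_t]\in\operatorname{ri}B$;

(ii) for $t\in\Theta_1$, the projection of $N_t$ to $\Sigma$ is all of $\Sigma$, and $b[t,0]\in\operatorname{ri}B$.

Given such a set, let $I$ be a compact interval with $\Theta\subset\operatorname{int}I$, and define
$$\psi(x,\theta,\zeta):=\max_{(t,\sigma,u)\in N}\big(u\cdot x+t\theta+\sigma\cdot\zeta-\tfrac12t^2\big),\tag{5}$$
$$\Gamma(x):=\{(\eta,\theta,\zeta):\theta\in I,\ \eta\ge\psi(x,\theta,\zeta)\}.$$
The function $\psi$ is convex and Lipschitz, and $\operatorname{Gr}\Gamma$ is convex.

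**Proposition 4.1** *Let $N$ be admissible. There is a $C$-convex Lipschitz mapping $F:\mathbb R^n\rightrightarrows Y$ with compact values such that $F(0)=\operatorname{Min}\Gamma(0)$,*
$$F(x)\subset\Gamma(x)\subset F(x)+C_0,\quad\forall x\in\mathbb R^n,\tag{6}$$
*and $T\in\partial^wF(0)$ if and only if for every $t\in\Theta$ there exists $\sigma$ with*
$$b[t,\sigma]\in B\quad\text{and}\quad(\sigma,T^*b[t,\sigma])\in N_t.\tag{7}$$
*If $\Theta$ is finite and all $N_t$ are polytopes, then $F$ is piecewise linear.*

*Proof* We use four steps.

(I) We define $F$.

Put
$$\varphi_0(\theta,\zeta):=\max_{t\in\Theta_0}\big(t\theta+\sigma_t\cdot\zeta-\tfrac12t^2\big),\qquad\varphi_1(\theta):=\max_{t\in\Theta_1}\big(t\theta-\tfrac12t^2\big).$$
By admissibility,
$$\psi(0,\theta,\zeta)=\max\{\varphi_0(\theta,\zeta),\ \varphi_1(\theta)+R|\zeta|_1\}.$$
The set
$$D:=\{(\theta,\zeta)\in I\times\mathbb R^{m-2}:\ \zeta=0\ \text{ or }\ \varphi_0(\theta,\zeta)\ge\varphi_1(\theta)+R|\zeta|_1\}$$
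is closed, and it is bounded because $|\sigma_t|_\infty<R-1$. Let $\mu:=\max\{|u|_\infty:(t,\sigma,u)\in N\}$, and define
$$D(x):=D+\{(0,\zeta):|\zeta|_1\le2\mu|x|_1\},$$
$$F(x):=\{(\psi(x,\theta,\zeta),\theta,\zeta):(\theta,\zeta)\in D(x)\}.$$
Then $F$ is Lipschitz with nonempty compact values, and $F(x)\subset\Gamma(x)$. If $\Theta$ is finite and all $N_t$ are polytopes, then $\psi$, $\varphi_0$ and $\varphi_1$ are maxima of finitely many affine functions, so $F$ is piecewise linear.

(II) We prove the second inclusion in (6).

Since $\mathbb R_+e\subset C_0$, it suffices to treat a point $y=(\psi(x,\theta,\zeta),\theta,\zeta)$ with $\theta\in I$ and $(\theta,\zeta)\notin D(x)$. Let $\lambda$ be the largest number in $[0,1]$ with $(\theta,\lambda\zeta)\in D$, and put $\zeta':=\lambda\zeta$. Then $\lambda<1$ and $|\zeta-\zeta'|_1>2\mu|x|_1$.

For $\lambda<\lambda'\le1$, the point $(\theta,\lambda'\zeta)$ is outside $D$, and hence
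$$\psi(0,\theta,\lambda'\zeta)=\varphi_1(\theta)+R\lambda'|\zeta|_1.$$
By continuity, this also holds for $\lambda'=\lambda$. Since $|\psi(x,\cdot)-\psi(0,\cdot)|\le\mu|x|_1$, we get
$$\psi(x,\theta,\zeta)-\psi(x,\theta,\zeta')\ge R|\zeta-\zeta'|_1-2\mu|x|_1\ge(R-1)|\zeta-\zeta'|_1.$$
By (4), $y\in(\psi(x,\theta,\zeta'),\theta,\zeta')+C_0\subset F(x)+C_0$. This proves (6). Consequently $\operatorname{epi}F=\operatorname{epi}\Gamma$, and $F$ is $C$-convex.

(III) We compute $\partial^wF(0)$.

Let $(\theta_0,\zeta_0)\in D$ and $a:=(\psi(0,\theta_0,\zeta_0),\theta_0,\zeta_0)$. By (6), a functional $b[t,\sigma]\in B$ is a multiplier of $T$ at $a$ if and only if, with $u=T^*b[t,\sigma]$,
$$\psi(x,\theta,\zeta)-\psi(0,\theta_0,\zeta_0)\ge u\cdot x+t(\theta-\theta_0)+\sigma\cdot(\zeta-\zeta_0)\tag{8}$$
for all $x$, all $\zeta$ and all $\theta\in I$.

Let $T\in\partial^wF(0)$ and $t_0\in\Theta$. Take $(\theta_0,\zeta_0)=(t_0,0)$ and a multiplier $b[t,\sigma]$ at $a$. The maximizers in (5) at $(0,t_0,0)$ form the convex set $\{t_0\}\times N_{t_0}$. Since $t_0\in\operatorname{int}I$, inequality (8) and Lemma 2.3 give $t=t_0$ and $(\sigma,u)\in N_{t_0}$. This is (7).

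Conversely, suppose that (7) is solvable for every $t\in\Theta$, and let $(\theta_0,\zeta_0)\in D$. There is $t\in\Theta$ such that *all* points of $\{t\}\times N_t$ are maximizers in (5) at $(0,\theta_0,\zeta_0)$. Indeed, if $\zeta_0=0$, the maximized expression depends only on $t$. If $\zeta_0\ne0$, take $t\in\Theta_0$ attaining $\varphi_0(\theta_0,\zeta_0)$. Every maximizer satisfies (8), so (7) supplies a multiplier of $T$ at $a$. By Lemma 2.1, $T\in\partial^wF(0)$.

(IV) We prove that $F(0)=\operatorname{Min}\Gamma(0)$.

The inclusion $\supset$ follows from (6). Let $a\in F(0)$, and choose $t$ as in the preceding paragraph. The set $N_t$ contains a point $(\sigma,u)$ with $b[t,\sigma]\in\operatorname{ri}B$. By (8) with $x=0$, the point $a$ minimizes this strictly positive functional over $\Gamma(0)$. Hence $a$ is efficient. □

**Remark 4.1** Since $F(x)$ is compact, $F(x)\subset\operatorname{Min}F(x)+C$. By (6), $\operatorname{Min}F(x)=\operatorname{Min}\Gamma(x)$. Thus the efficient frontier mapping $x\mapsto\operatorname{Min}\Gamma(x)$ has the same epigraph as $F$ and the same value at $0$. It therefore has the same weak subdifferential at $0$.

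Our first application prescribes the weak subdifferential exactly. We identify $L(\mathbb R,Y)$ with $Y$.

**Theorem 4.1** *Let $m:=\dim Y<\infty$, and let $Y_0\ne\{0\}$ be a linear subspace of $Y$. The following statements are equivalent:*

(i) *for every compact set $Z\subset Y_0$, there is a $C$-convex mapping $F:\mathbb R\rightrightarrows Y$ with $\partial^wF(0)=Z$;*

(ii) *$Y_0\cap C=\{0\}$ and $\dim Y_0\le m-2$.*

*When they hold, $F$ can be chosen Lipschitz with compact values.*

*Proof* (i)⇒(ii). Suppose that $0\ne c\in Y_0\cap C$, and let $\partial^wF(0)=\{0,c\}$. Take $(x,y)\in\operatorname{Gr}F$ and $a\in F(0)$. The vector $y-a-\frac x2c$ lies in $y-a-xc+C$ if $x\ge0$, and in $y-a+C$ if $x<0$. In both cases it lies in $W$. So $\frac12c\in\partial^wF(0)$, a contradiction. Hence $Y_0\cap C=\{0\}$, and in particular $m\ge2$.

Now let $\partial^wF(0)$ be a Euclidean unit sphere of $Y_0$. This set is not contractible, so $F(0)$ has at least two points by Corollary 3.1(i). Every ray in $Y_0$ starting at $0$ meets the sphere. By Theorem 3.2, $\dim Y_0\le m-2$.

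(ii)⇒(i). Strict separation of $Y_0$ from a compact base of $C$ gives $b_0\in\operatorname{ri}B$ with $Y_0\subset\ker b_0$. Enlarging $Y_0$ inside $\ker b_0$, we may assume that $d:=\dim Y_0=m-2$. Choose the basis so that $v_1,\dots,v_d$ span $Y_0$. Scale the coordinates so that $b[t,\sigma]\in\operatorname{ri}B$ whenever $|t|\le m$ and $|\sigma|_\infty\le1$.

Regard $Z$ as a subset of $\mathbb R^d$, and choose a cube $\Omega=[-r,r]^d$ containing $Z$ in its interior. Let $(c_j)_{j\ge1}$ be a dense sequence in $\Omega\setminus Z$. Put $\varepsilon_j:=\min\{1,\operatorname{dist}(c_j,Z)\}$, where the distance refers to $|\cdot|_1$ and is $+\infty$ if $Z=\emptyset$. With $f_1,\dots,f_d$ the unit vectors of $\mathbb R^d$, define
$$\begin{aligned}
N_i&:=\{f_i\}\times[-r,r]\qquad(i=1,\dots,d),\\
N_{m-1}&:=N_m:=\{(0,0)\},\\
N_{-1/j}&:=\{(\sigma,\varepsilon_j-\sigma\cdot c_j):\sigma\in\Sigma\}\qquad(j\ge1),\\
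N_0&:=\Sigma\times[-1-dRr,\,1+dRr].
\end{aligned}$$
Since $N_{-1/j}\subset N_0$ for all $j$, the set $N$ with these sections is compact. It is admissible with $\Theta_0=\{1,\dots,m\}$. Let $F$ be given by Proposition 4.1.

For $T=(\eta,\theta,\zeta)$ we have $T^*b[t,\sigma]=\eta-t\theta-\sigma\cdot\zeta$. Condition (7) for $t=m-1$ and $t=m$ says that $\eta=\theta=0$. Given this, (7) for $t=1,\dots,d$ says that $\zeta\in\Omega$, and (7) for $t=0$ holds with $\sigma=0$. For $t=-1/j$, it becomes
$$\sigma\cdot(c_j-\zeta)=\varepsilon_j\quad\text{for some $\sigma$ with } b[-1/j,\sigma]\in B.$$

If $\zeta\in Z$, then $|c_j-\zeta|_1\ge\varepsilon_j$ for every $j$, so there is a solution with $|\sigma|_\infty\le1$. If $\zeta\in\Omega\setminus Z$, then $R|c_j-\zeta|_1<\varepsilon_j$ for any $c_j$ close enough to $\zeta$, and for such $j$ there is no solution. Therefore $\partial^wF(0)=Z$. □

Next we keep $Y$ fixed and let the dimension of $X$ grow. Let
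$$\Delta:=\{z\in\mathbb R^k_+:z_1+\dots+z_k\le k\}.$$
Consider compact convex sets $Q_1,\dots,Q_l\subset\Delta$ whose intersection $Q$ lies in $[0,1]^k$, and a set $E\subset\{1,\dots,k\}^3$. Put
$$S:=\{z\in Q:\ z_1>0,\ z_\alpha z_\beta=z_\gamma\ \text{ for all }(\alpha,\beta,\gamma)\in E\}.\tag{9}$$
We write the points of $\mathbb R^{2k+3}$ as $u=(\rho,p,q,w)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R^2$. In what follows, $s$ denotes the first coordinate of $\sigma$.

**Proposition 4.2** *Let $3\le\dim Y<\infty$, $n=2k+3$, and let $S$ be given by (9). After scaling the coordinates, there is an admissible set $N$, with $\Theta$ finite, for which the mapping of Proposition 4.1 satisfies $\partial^wF(0)=\{T_z:z\in S\}$, where*
$$T_z^*b[t,\sigma]=\Big(\frac s{z_1},\ \frac s{z_1}\,z,\ \Big(1-\frac s{z_1}\Big)z,\ 0\Big).\tag{10}$$
*The map $z\mapsto T_z$ is a homeomorphism of $S$ onto $\partial^wF(0)$. If all $Q_i$ are polytopes, then so are all $N_t$.*

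*Proof* Every affine map $H\to\mathbb R^n$ extends uniquely to a linear map on $Y^*$, so (10) defines $T_z$. It depends continuously on $z$, and $z$ is the $q$-component of $T_z^*b_0$. Thus $z\mapsto T_z$ is a homeomorphism onto its image. The rest of the proof has three steps.

(I) We define $N$.

Put $J:=2m-1+l+|E|$ and
$$\sigma^j(s):=(s,j^2,\dots,j^{m-2}),$$
which means $\sigma^j(s)=s$ when $m=3$. By the Vandermonde determinant, for fixed $s$ any $m-1$ of the points $(j,\sigma^j(s))$ affinely span the hyperplane of $\mathbb R^{m-1}$ on which the first coordinate of $\sigma$ equals $s$. Scale the coordinates so that $b[j,0]$ and $b[j,\sigma^j(s)]$ lie in $\operatorname{ri}B$ for $1\le j\le J$ and $0\le s\le1$.

For $j\in\Theta_0:=\{1,\dots,m-1\}$, let
$$N_j:=\{(\sigma^j(0),(0,0,q,0)):q\in\Delta\}.$$
To each $j\in\Theta_1:=\{m,\dots,J\}$ we assign one of the following conditions on $(s,\rho,p,q)\in[0,1]^2\times\Delta^2$:

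(a) $\rho=1$, $q=0$, $s=p_1$, for each $j=m,\dots,2m-2$;

(b) $\rho=\frac12$, $p=q$, for $j=2m-1$;

(c) $\rho=1$, $p\in Q_i$, with one index $j$ for each $i$;

(d) $\rho=p_\alpha+q_\alpha$, $p_\beta=p_\gamma+q_\gamma$, with one index $j$ for each $(\alpha,\beta,\gamma)\in E$.

Let $M_j$ be the compact convex set of all points $(\sigma^j(s),(\rho,p,q,0))$ that satisfy the condition assigned to $j$. Put $w^m:=(1,0)$ and $w^j:=(0,1)$ for $j>m$, and define
$$N_j:=\operatorname{conv}\big(M_j\cup(\Sigma\times\{(0,0,0,w^j)\})\big).$$
The resulting set $N$ is admissible, and its sections are polytopes if the $Q_i$ are. For $j\in\Theta_1$, the $w$-component of a point of $N_j$ is a multiple of $w^j$, and it vanishes exactly on $M_j$.

(II) Each $T_z$ with $z\in S$ is a weak subgradient.

We check (7) with $\sigma=\sigma^j(s)$. Take $s=0$ for $j\in\Theta_0$. Take $s=z_1$ for conditions (a) and (c), $s=z_1/2$ for (b), and $s=z_1z_\alpha$ for (d). In each case, substitution in (10) gives a point of $N_j$.

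(III) There are no other weak subgradients.

Let $T\in\partial^wF(0)$, and regard the components $\rho,p,q,w$ of $T^*b[t,\sigma]$ as affine functions of $(t,\sigma)$. By (7) for $j\in\Theta_0$, the functions $\rho$, $p$ and $w$ vanish on the hyperplane $s=0$. Hence
$$\rho=\lambda s,\qquad p=s\bar p,\qquad w=s\bar w$$
for some $\lambda\in\mathbb R$, $\bar p\in\mathbb R^k$ and $\bar w\in\mathbb R^2$.

Consider the points given by (7) for $t=m$ and $t=m+1$. Both indices carry condition (a), because $m\ge3$. The values of $w$ at these points are multiples of $(1,0)$ and $(0,1)$, respectively. Both values are also multiples of $\bar w$, so one of them is zero. At the corresponding point, (a) holds. There $\rho=1$, so $s\ne0$, and therefore $\bar w=0$.

It follows that, for every $j\in\Theta_1$, the point given by (7) lies in $M_j$. Condition (a) yields $\lambda>0$. Put $z:=\bar p/\lambda$, so that $p=\rho z$. Condition (a) also yields $z_1=1/\lambda$, and it shows that $q$ vanishes at $m-1$ points spanning the hyperplane $s=1/\lambda$. Thus $q=(1-\rho)z'$ for some $z'\in\mathbb R^k$.

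By (b), $z'=z$, so $p+q=z$ identically. Now (c) gives $z\in Q$. At the point given by (d), we have $\rho=z_\alpha$ and $\rho z_\beta=z_\gamma$. Hence $z\in S$ and $T=T_z$. □

**Theorem 4.2** *Let $3\le\dim Y<\infty$, and let $Z\subset\mathbb R^d$ be closed.*

(i) *There is a $C$-convex Lipschitz mapping $F:\mathbb R^{4d+7}\rightrightarrows Y$ with compact values such that $\partial^wF(0)$ is homeomorphic to $Z$.*

(ii) *If $Z$ is also semialgebraic, then for some $n$ there is a piecewise linear, $C$-convex Lipschitz mapping $F:\mathbb R^n\rightrightarrows Y$ with compact values such that $\partial^wF(0)$ is semialgebraically homeomorphic to $Z$.*

*Proof* The map
$$g(\xi):=\Big(\frac1{1+|\xi|_2^2},\ \frac12+\frac{\xi_1}{1+|\xi|_2^2},\ \dots,\ \frac12+\frac{\xi_d}{1+|\xi|_2^2}\Big)$$
embeds $\mathbb R^d$ homeomorphically in $(0,1]\times[0,1]^d$. It tends to $g_\infty:=(0,\frac12,\dots,\frac12)$ at infinity. Thus $A:=g(Z)\cup\{g_\infty\}$ is compact. By Propositions 4.1 and 4.2, it suffices to find a suitable set (9) that is homeomorphic to $A\setminus\{g_\infty\}$.

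(i) Take $k=2d+2$, $l=1$ and
$$Q_1:=\operatorname{conv}\{(a_1,\dots,a_{d+1},a_1^2,\dots,a_{d+1}^2):a\in A\},$$
$$E:=\{(i,i,d+1+i):1\le i\le d+1\}.$$
By strict convexity of the square, a convex combination of the listed points satisfies all equations $z_i^2=z_{d+1+i}$ only when the points with positive weight coincide. Hence $S$ consists of the listed points with $a_1>0$, and it is homeomorphic to $g(Z)$. Here $2k+3=4d+7$.

(ii) A compact semialgebraic set has a semialgebraic triangulation in which a prescribed point is a vertex [13, Theorem 9.2.1]. Apply this to $A$ and $g_\infty$. After one barycentric subdivision, a set of vertices spans a simplex if and only if its members are pairwise adjacent.

Number the vertices $3,\dots,k$, giving $g_\infty$ the number $3$. Let $l=1$ and
$$Q_1:=\{z\in\mathbb R_+^k:\ z_3+\dots+z_k=1,\ z_1=1-z_3,\ z_2=0\}.$$
Let $E$ consist of the triples $(\alpha,\beta,2)$ for which $\alpha$ and $\beta$ are distinct nonadjacent vertices. In the barycentric coordinates $z_3,\dots,z_k$, the set $S$ is the triangulated space with vertex $3$ removed. Since $Q_1$ is a polytope and (10) is rational in $z$, the assertion follows. □

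**Remark 4.2** By [7, Theorem 4.2], a weak subdifferential in finite dimensions is a closed subset of a Euclidean space. Theorem 4.2(i) therefore describes all homeomorphism types of weak subdifferentials of $C$-convex mappings from Euclidean spaces into a fixed $Y$ with $3\le\dim Y<\infty$. The answer does not depend on $C$. By Corollary 3.1, the bound $3$ cannot be lowered, and the single extra assumption that $F(x_0)-C$ be convex excludes every nonempty type that is not contractible.

Up to homotopy, the restriction to finite-dimensional $Y$ can be removed.

**Corollary 4.1** *Let $Y$ be a separated locally convex space with $\dim Y\ge3$. Every closed set $Z\subset\mathbb R^d$ is homotopy equivalent to $\partial^wF(0)$ for some $C$-convex mapping $F:\mathbb R^{4d+7}\rightrightarrows Y$.*

*Proof* Since $C$ is closed and pointed, $C^*$ separates the points of $Y$. So it contains three linearly independent functionals. They define an open linear surjection $\pi:Y\to\mathbb R^3$. The cone $\tilde C:=\operatorname{cl}\pi(C)\subset\mathbb R^3_+$ is closed, convex and pointed. Its interior is $\pi(\operatorname{int}C)$, since this set is open, convex and dense in $\tilde C$.

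Let $\tilde F$ be the mapping constructed in Theorem 4.2(i) for $(\mathbb R^3,\tilde C)$, and put $F(x):=\pi^{-1}(\tilde F(x))$. By (6), $\tilde F$ is convex with respect to the cone $\operatorname{int}\tilde C\cup\{0\}\subset\pi(C)$. Hence $F$ is $C$-convex. Moreover,
$$F(x)-F(0)-Tx=\pi^{-1}\big(\tilde F(x)-\tilde F(0)-\pi Tx\big),$$
so $T\in\partial^wF(0)$ if and only if $\pi T\in\partial^w\tilde F(0)$. A linear right inverse of $\pi$ now gives a homeomorphism between $\partial^wF(0)$ and $Z\times L(\mathbb R^{4d+7},\ker\pi)$. □

## 5 Complexity of the Existence Problem

Let $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. For a finite list of rational triples $(b_i,u_i,c_i)$, consider the parametric linear program
$$\min_C\ y,\quad\text{subject to}\quad y\in P(x):=\{y:\ b_i\cdot y\ge c_i+u_i\cdot x\ \text{ for all } i\},$$
where $x\in\mathbb R^n$. We assume that $\emptyset\ne P(x)\subset\operatorname{Min}P(x)+C$ for all $x$. The efficient frontier mapping $F_P(x):=\operatorname{Min}P(x)$ is then $C$-convex. Other subdifferentials of such mappings are studied in [14].

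**Theorem 5.1** *Consider the problem of deciding whether $\partial^wF_P(0)\ne\emptyset$, where $n$ and the triples $(b_i,u_i,c_i)$ form the input. It is solvable in polynomial time for $m=2$. It is $\exists\mathbb R$-complete, and in particular NP-hard, for $m=3$.*

*Proof* (I) The problem belongs to $\exists\mathbb R$ for each fixed $m$.

For $a\in P(0)$, let $\Lambda(a)$ be the convex cone generated by the pairs $(b_i,u_i)$ with $b_i\cdot a=c_i$. By Farkas' lemma, $b\in B$ is a multiplier of $T$ at $a\in F_P(0)$ if and only if
$$(b,T^*b)\in\Lambda(a).\tag{11}$$
Both $\Lambda(a)$ and the efficiency of $a$ depend only on the face of $P(0)$ that contains $a$ in its relative interior.

For fixed $m$, one can list these faces in polynomial time, choose a rational relative interior point of each, and test its efficiency by linear programming. By Lemma 2.1, it remains to ask for $T$ and, at each chosen efficient point, for some $b\in B$ satisfying (11). This is a system of quadratic equations and linear inequalities of polynomial size.

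(II) The case $m=2$.

The set $F_P(0)$ is a connected union of faces of $P(0)$ (see [15]). So it is either one point or a union of one-dimensional faces.

If $F_P(0)=\{a\}$, a weak subgradient exists if and only if $\Lambda(a)$ contains a pair $(b,u)$ with $b\in B$; for sufficiency, take $T=u\otimes e$. This is a linear feasibility problem.

In the other case, a multiplier at a relative interior point of an efficient edge is orthogonal to that edge. There is at most one such $b\in B$, and it is independent of $T$. If it is a multiplier there, it is also a multiplier at the endpoints of the edge. The conditions (11) thus form a linear system in $T$ and the cone coefficients, which can be solved in polynomial time.

(III) Hardness for $m=3$.

Take a system as in Lemma 2.4, with variables $\xi_1,\dots,\xi_{k-1}$. Substitute $z_i=\xi_i/2$ and add a variable $z_k=\frac14$. Each equation $\xi_\alpha\xi_\beta=1$ becomes $z_\alpha z_\beta=z_k$. Write all other conditions, including $\frac14\le z_i\le1$, as linear inequalities. Let each $Q_i$ be the intersection of $\Delta$ with one of the resulting half-spaces. The system is solvable if and only if the set $S$ in (9) is nonempty.

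Apply Proposition 4.2 with
$$b_0=\tfrac13(1,1,1),\quad v_0=6J(1,-1,0),\quad v_1=6J(0,1,-1),\quad R=6J+2,\quad I=[0,J+1].$$
These choices meet the requirements on the coordinates. Put $P:=\Gamma$. By Remark 4.1, $P$ satisfies our standing assumption, and $\partial^wF_P(0)\ne\emptyset$ if and only if $S\ne\emptyset$.

It remains to bound the size of $P$. Each $M_j$ arises from a polytope with $O(k^2)$ explicit vertices by at most two cuts with a hyperplane or a half-space. In the variables $(s,\rho,p,q)$, the starting polytopes are:

- $[0,1]\times\{1\}\times\Delta\times\{0\}$ for (a);
- $[0,1]\times\{\frac12\}\times\{(p,p):p\in\Delta\}$ for (b);
- $[0,1]\times\{1\}\times\Delta^2$ for (c);
- $[0,1]^2\times\Delta^2$ for (d).

A cut of the convex hull of a finite set $V$ is generated by the surviving points of $V$, together with the points where segments between points of $V$ cross the cutting hyperplane. Hence generators of all $N_j$ can be computed in polynomial time. By (5), each generator gives one rational inequality, and these inequalities together with $\theta\in I$ describe $P$. □

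The same construction shows that rational data can force weak subgradients of any algebraic degree. An analogous phenomenon for art galleries appears in [11].

**Example 5.1** Let $\alpha\in(0,1)$ be algebraic, with minimal polynomial $a_0+a_1\xi+\dots+a_k\xi^k$ over $\mathbb Q$. Choose a rational interval $[\alpha',\alpha'']$ that contains $\alpha$ and no other root. Let $l=1$ and
$$Q_1:=\Big\{z\in[0,1]^k:\ a_0+\sum_{i=1}^ka_iz_i=0,\ \alpha'\le z_1\le\alpha''\Big\},$$
$$E:=\{(1,i,i+1):1\le i<k\}.$$
Then $S=\{(\alpha,\alpha^2,\dots,\alpha^k)\}$. With the coordinates of step (III), we obtain a rational linear program with three objectives whose frontier mapping has exactly one weak subgradient at $0$. By (10), the entries of this matrix generate the field $\mathbb Q(\alpha)$.

## 6 Conclusions

The weak subdifferential of a $C$-convex mapping is empty or contractible if $F(x_0)-C$ is convex or if $\dim Y\le2$. In every image space of finite dimension at least three, it can have the homeomorphism type of any closed subset of a Euclidean space, provided that the dimension of the domain is large enough. The complexity of the existence problem for parametric linear programs changes at the same threshold. The bound $d+2$ on $\dim Y$ for the exact realization of all compact subsets of $\mathbb R^d$ in Theorem 4.1 is optimal.

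We have not tried to optimize the dimension $4d+7$ of the domain in Theorem 4.2. It remains open which homeomorphism types occur when both $\dim X$ and $\dim Y\ge3$ are fixed.
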